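# Opportunistic Approachability Beyond the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In *opportunistic approachability*, a learner must steer an average vector payoff toward a target that depends on the convex hull of the actions the adversary actually plays. Marinov, Mohri, Okoroafor, Schneider and Zimmert (2026) obtained the rate $\tilde O(T^{-1/3})$. We show that the exponent $1/3$ can be beaten in every fixed dimension, with no additional assumption. If either player's action set has dimension at most $n$, where $n\ge3$, our algorithm achieves the rate $\tilde O(n^{1/3}T^{-(n+1)/(3n-1)})$, however large the other dimensions are. In particular, it achieves $\tilde O(T^{-1/2})$ when either action set has dimension at most three. We also prove lower bounds, which show that for either player the optimal exponent is $\frac13+\frac4{9n}+O\big(\frac{\log n}{n^2}\big)$.

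## 1 Introduction

Many online problems with several objectives can be phrased as Blackwell approachability (Blackwell, 1956). A learner and an adversary repeatedly choose actions $p_t\in\mathcal P$ and $\ell_t\in\mathcal L$, and the learner wants the average of a bi-affine payoff $u(p_t,\ell_t)\in\mathbb R^d$ to end near a convex target. For any response function $p^*:\mathcal L\to\mathcal P$, the convex hull of the payoffs $u(p^*(\ell),\ell)$ can be approached at rate $O(T^{-1/2})$.

This target accounts for every action the adversary could play. Opportunistic approachability (Bernstein, Mannor and Shimkin, 2014) asks for more. If the adversary stays in a convex set $Q$, unknown to the learner, then the average payoff should approach the smaller set $S(Q)=\operatorname{conv}\{u(p^*(\ell),\ell):\ell\in Q\}$.

Write $d_{\mathcal P}$ and $d_{\mathcal L}$ for the dimensions of the action sets. The best published rates that we know of are due to Marinov et al. (2026). They obtain $\tilde O(d_{\mathcal P}^{1/2}T^{-1/4})$ efficiently and $\tilde O(d_{\mathcal P}^{1/3}T^{-1/3})$ inefficiently. They also obtain $O(T^{-1/2})$ when $d=1$ or $d_{\mathcal L}\le2$, and suggest that this extends to $d_{\mathcal L}=3$. They ask whether $T^{-1/2}$ is attainable in higher dimensions, or whether $T^{-1/3}$ is a lower bound. We show that when an action set has a large fixed dimension, the truth lies strictly between the two.

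### 1.1 Our Results and Technical Overview

Let $n=\max\{3,\min\{d_{\mathcal P},d_{\mathcal L}\}\}$. Our main result (**Theorem 4.1**) is a deterministic algorithm with rate
$$O\big(n^{1/3}\,T^{-\nu_n}\log^2T\big),\qquad \nu_n=\frac{n+1}{3n-1}=\frac13+\frac4{9n-3}.$$
The hidden constant is absolute and the response function is arbitrary. For $n=3,4,5$ the exponents are $1/2$, $5/11$ and $3/7$. For example, a learner who mixes over four pure actions achieves $\tilde O(T^{-1/2})$ against an adversary of any dimension. A variant with the same exponent needs only convex programs of polynomial size.

We then show that the correction $4/(9n)$ is sharp, including its constant (**Theorem 5.1**). For large $n$, no algorithm has an exponent better than $\frac13+\frac4{9n}+O(\log n/n^2)$ on all instances with $d_{\mathcal P}\le n$. The same holds for the instances with $d_{\mathcal L}\le n$.

Our algorithm keeps the two timescales of Marinov et al. An outer learner fixes a direction in payoff space for an epoch, and an inner learner plays the resulting scalar game. Their analysis pays at least a constant for each restart of the inner learner, which leads to the exponent $1/3$. We pay only for the *surprise* in an epoch: the amount by which an action that looked optimal turns out to be bad.

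Large surprises should be rare in low dimension. The difficulty is that the direction keeps changing, and so does the scalar game. We handle this by building the outer learner's regularizer from Moreau envelopes of the scalar games. The regularizer is convex in the direction and grows with every surprise. Its growth enters the regret bound with a negative sign and pays for the large surprises.

The lower bounds use an adversary who moves through stages at random times and reveals one random sign per stage. Almost all of the $n$ dimensions are used to keep the stages apart. The main step is to store the relevant signs in only $O(\log n)$ further dimensions.

We treat the strict version of the problem, in which $Q$ contains every action played. We leave two questions open.

1. What is the exact exponent for a given $n\ge4$? Our lower bounds apply only above a very large absolute constant.
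2. What is the exponent when *both* action sets have dimension at most $n$? Our upper bound applies, but in our hard instances the other action set and the payoff space grow with $T$.

### 1.2 Related Work

**Opportunistic and Response-Based Approachability.** Bernstein, Mannor and Shimkin (2014) introduced the problem and solved it through calibration. Mannor, Perchet and Stoltz (2014) used blocks of scalar regret minimization to approach targets defined in hindsight. From Marinov et al. (2026) we take the epoch structure, the running maximum of past losses and the maximin target. Responding to a maximin action goes back to Bernstein and Shimkin (2015). AmaniHamedani and Walton (2026) also study a target that is not known in advance, but theirs is the best worst-case approachable level of an objective and does not depend on the realized play.

**Online Learning of Directions.** Choosing directions by online linear optimization is standard (Abernethy, Bartlett and Hazan, 2011). Negative regret terms obtained by changing the regularizer appear, in a different form, in the increasing learning rates of Agarwal, Luo, Neyshabur and Schapire (2017).

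**Convex Geometry.** Marinov et al. analyze the case $d_{\mathcal L}=2$ through area and perimeter, following Paes Leme and Schneider (2018). Our potential for a low-dimensional adversary is in that spirit. Measuring a convex set by distances from outside points, on a grid of square-root resolution, goes back to Dudley (1974). The envelopes we use are those of Moreau (1965). The lower bounds use the Z-order curve of Morton (1966) and a symmetrization identity familiar from monotone operator theory (Minty, 1962).

## 2 Model and Preliminaries

### 2.1 Notation

Norms are Euclidean unless marked otherwise, and $B_k(r)$ is the ball of radius $r$ about the origin of $\mathbb R^k$. We write $[m]=\{1,\dots,m\}$ and $\operatorname{dist}(x,S)=\inf_{s\in S}\|x-s\|$.

### 2.2 Finite Time Opportunistic Approachability

An instance consists of compact convex sets $\mathcal P,\mathcal L$ of positive finite dimension, a bi-affine map $u:\mathcal P\times\mathcal L\to B_d(1)$, and a function $p^*:\mathcal L\to\mathcal P$. The learner knows the instance and the horizon $T\ge2$. In round $t$ it chooses $p_t$ and then observes $\ell_t$. Let $Q_t=\operatorname{conv}\{\ell_1,\dots,\ell_t\}$ and $\bar u_T=\frac1T\sum_tu(p_t,\ell_t)$.

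**Definition 2.1** (Marinov et al., 2026). A learner is *strictly opportunistic with rate* $\gamma(T)$ if $\operatorname{dist}(\bar u_T,S(Q_T))\le\gamma(T)$ for every sequence $\ell_1,\dots,\ell_T$.

Affine changes of coordinates in the action sets do not affect the problem. In Sections 3 and 4 we therefore assume, by John's theorem, that $B_{d_{\mathcal P}}(1)\subseteq\mathcal P\subseteq B_{d_{\mathcal P}}(d_{\mathcal P})$, and likewise for $\mathcal L$. Comparing $u$ at antipodal unit vectors shows that $u$ is then $1$-Lipschitz in each argument.

For $\lambda\in B_d(1)$, define
$$F_t(\lambda,p)=\max_{s\le t}\langle\lambda,u(p,\ell_s)\rangle,\qquad v_t(\lambda)=\min_{p\in\mathcal P}F_t(\lambda,p).$$
Both take values in $[-1,1]$, are nondecreasing in $t$, and are $1$-Lipschitz in $\lambda$. By the minimax theorem, some *maximin action* $\ell^*\in Q_t$ satisfies $\langle\lambda,u(p,\ell^*)\rangle\ge v_t(\lambda)$ for all $p$.

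### 2.3 Cutting Planes

We use two classical facts.

**Lemma 2.1** (Grünbaum, 1960). A half-space that contains the centroid of a convex body contains at least a third of its volume.

**Lemma 2.2** (see Grötschel, Lovász and Schrijver, 1988). If an ellipsoid in $\mathbb R^k$ is cut through its center, each half lies in an explicitly computable ellipsoid whose volume is at most $\exp(-1/(2k+2))$ times the original volume.

## 3 An Algorithmic Framework with a Growing Regularizer

The framework has one abstract component, a potential that records surprises.

**Definition 3.1** (Surprise). Let $s<t$. There is a *$\sigma$-surprise at $\lambda$ between $s$ and $t$* if some $p\in\mathcal P$ satisfies
$$F_s(\lambda,p)\le v_s(\lambda)+\sigma/8\qquad\text{and}\qquad F_t(\lambda,p)\ge v_s(\lambda)+\sigma .$$

**Definition 3.2** (Responsive Potential). A *potential* assigns to each history $\ell_1,\dots,\ell_t$ a continuous convex function $\Psi_t:B_d(1)\to[-2,2]$, with $\Psi_{t+1}\ge\Psi_t$. It is *$(\delta,\sigma_0)$-responsive* if every $\sigma$-surprise at $\lambda$ between $s$ and $t$ with $\sigma_0\le\sigma\le1$ implies
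$$\Psi_t(\lambda)-\Psi_s(\lambda)\ge\delta^2\sigma/\sigma_0 .$$

**Algorithm 1: Opportunistic Learner with a Growing Regularizer**

*Input:* an accuracy $\delta\in(0,1/16]$, a potential $\Psi$, and an inner rule.

Set $\eta=1/(\delta T)$, $T_0=\lceil\delta^2T\rceil$ and $Z_0=0$. Play any $p_1$ and set $t_0=1$. For epochs $e=1,2,\dots$, until round $T$ has been played:

1. Let $\lambda_e$ maximize $\Phi_e(\lambda)=\eta\langle\lambda,Z_{e-1}\rangle-\frac12\|\lambda\|^2-\Psi_{t_{e-1}}(\lambda)$ over $B_d(1)$.
2. Set $c_e=v_{t_{e-1}}(\lambda_e)$ and $u_e^*=u(p^*(\ell_e^*),\ell_e^*)$, where $\ell_e^*\in Q_{t_{e-1}}$ is a maximin action for $\lambda_e$.
3. For $t=t_{e-1}+1,t_{e-1}+2,\dots$, use the inner rule to play a point $p_t$ of
$$K_t=\{p\in\mathcal P:F_{t-1}(\lambda_e,p)\le c_e+2\delta\}.$$
End the epoch, setting $t_e=t$, as soon as $v_t(\lambda_e)>c_e+\delta$, or $t-t_{e-1}=T_0$, or $t=T$.
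4. With $\mathcal T_e=\{t_{e-1}+1,\dots,t_e\}$, set $g_e=\sum_{t\in\mathcal T_e}(u(p_t,\ell_t)-u_e^*)$ and $Z_e=Z_{e-1}+g_e$.

The stopping rule keeps $K_t$ nonempty. A round $t\in\mathcal T_e$ is a *mistake* if $\langle\lambda_e,u(p_t,\ell_t)\rangle>c_e+2\delta$.

**Lemma 3.1.** A centroid inner rule makes at most $1+3(n+1)\ln(2/\delta)$ mistakes per epoch. An ellipsoid inner rule makes at most $O(d_{\mathcal P}^2\log(d_{\mathcal P}/\delta))$.

The rules and the proof are in Appendix A.

**Theorem 3.2.** Suppose that $\Psi$ is $(\delta,\sigma_0)$-responsive with $\sigma_0\ge32\delta$, and that the inner rule makes at most $N\ge1$ mistakes per epoch. If $T\ge16N\sigma_0/\delta^3$, then Algorithm 1 satisfies
$$\operatorname{dist}(\bar u_T,S(Q_T))\le16\delta .$$

*Proof.* Let $E$ be the number of epochs, and define $\Phi_{E+1},\lambda_{E+1},c_{E+1}$ by the same formulas. Put
$$\mu_e=\|\lambda_{e+1}-\lambda_e\|,\qquad \Gamma_e=\Psi_{t_e}(\lambda_{e+1})-\Psi_{t_{e-1}}(\lambda_{e+1})\ge0,$$
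$$\sigma_e=\tfrac12\max_{t\in\mathcal T_e}\big(\langle\lambda_e,u(p_t,\ell_t)\rangle-c_e\big)_+\le1 .$$
Since $\langle\lambda_e,u_e^*\rangle\ge c_e$, the mistake bound gives
$$\langle\lambda_e,g_e\rangle\le2\delta|\mathcal T_e|+2N\sigma_e. \tag{1}$$

**Paying for surprises.** We claim that
$$\delta^2\sigma_e/\sigma_0\le\delta^2+\mu_e^2+\Gamma_e. \tag{2}$$
This is clear if $\sigma_e\le\sigma_0$, so assume $\sigma_e>\sigma_0\ge32\delta$. If $\mu_e\ge\sigma_e/32$, then $\mu_e^2\ge\sigma_e\sigma_0/1024\ge\delta^2\sigma_e/\sigma_0$.

Otherwise, let $p$ be the action played in a round attaining $\sigma_e$, and let $s=t_{e-1}$. We have $F_s(\lambda_e,p)\le c_e+2\delta$ and $F_{t_e}(\lambda_e,p)\ge c_e+2\sigma_e$. By Lipschitz continuity in $\lambda$,
$$F_s(\lambda_{e+1},p)-v_s(\lambda_{e+1})\le2\delta+2\mu_e\le\sigma_e/8,$$
$$F_{t_e}(\lambda_{e+1},p)-v_s(\lambda_{e+1})\ge2\sigma_e-2\mu_e\ge\sigma_e .$$
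This is a $\sigma_e$-surprise at $\lambda_{e+1}$, so responsiveness gives (2).

**Counting epochs.** The quantities $v_{t_e}(\lambda_e)-c_e$ are nonnegative and at most $c_{e+1}-c_e+\mu_e$. Hence at most $(2+\sum_e\mu_e)/\delta$ epochs end because the value rises. At most $\delta^{-2}+1$ end for another reason. Therefore
$$\delta^2E\le3+\sum_e\delta\mu_e\le3+\tfrac12\delta^2E+\tfrac12\sum_e\mu_e^2,$$
which rearranges to
$$\sum_e(\delta^2-\mu_e^2)\le6. \tag{3}$$

**The outer learner.** Write $\Phi_e^*=\Phi_e(\lambda_e)$. Since $\Phi_e$ is $1$-strongly concave,
$$\begin{aligned}
\Phi_{e+1}^*&=\Phi_e(\lambda_{e+1})+\eta\langle\lambda_{e+1},g_e\rangle-\Gamma_e\\
&\le\Phi_e^*-\tfrac12\mu_e^2+\eta\mu_e\|g_e\|+\eta\langle\lambda_e,g_e\rangle-\Gamma_e\\
&\le\Phi_e^*-\tfrac14\mu_e^2+\eta^2\|g_e\|^2+\eta\langle\lambda_e,g_e\rangle-\Gamma_e .
\end{aligned}$$
The assumption on $T$ gives $2\eta N\sigma_e\le\frac18\delta^2\sigma_e/\sigma_0$. Combining this with (1) and (2),
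$$\Phi_{e+1}^*-\Phi_e^*\le\tfrac18(\delta^2-\mu_e^2)+\eta^2\|g_e\|^2+2|\mathcal T_e|/T .$$
We have $\delta^2T\ge512$ and $\|g_e\|\le2|\mathcal T_e|$, so $\eta^2\sum_e\|g_e\|^2\le4\eta^2T_0T\le8$. Summing, and using (3) and $\Phi_1^*\le2$, yields $\Phi_{E+1}^*\le13$.

On the other hand, $\Phi_{E+1}^*\ge\eta\|Z_E\|-5/2$. Thus $\|Z_E\|\le15.5\,\delta T$. The point $\frac1T(u_1^*+\sum_e|\mathcal T_e|u_e^*)$ belongs to $S(Q_T)$, and its distance from $\bar u_T$ is at most $(\|Z_E\|+2)/T\le16\delta$. ∎

The zero potential is vacuously responsive whenever $\sigma_0>1$. Taking $\sigma_0=2$ recovers the exponent of Marinov et al.

**Corollary 3.3.** There is a strictly opportunistic learner with rate $O((n\log T/T)^{1/3})$.

Here and below, if the tuned value of $\delta$ exceeds $1/16$, the claimed bound holds trivially because the distance is at most $2$.

## 4 Improved Rates

We now construct potentials that respond to much smaller surprises. They give our main result.

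**Theorem 4.1** (Strictly Opportunistic Learner Beyond the Cube Root). Let $n=\max\{3,\min\{d_{\mathcal P},d_{\mathcal L}\}\}$. Algorithm 1, with the centroid rule and a suitable potential and accuracy, is strictly opportunistic with rate
$$\gamma(T)=O\big(n^{1/3}\,T^{-\frac{n+1}{3n-1}}\log^2T\big),$$
where the constant is absolute. With the ellipsoid rule, the bound is larger by a factor of at most $\tilde O(d_{\mathcal P})$.

The parameters are tuned in Appendix B, where we also discuss computation. Throughout this section, let
$$R=\sqrt n\,(n+2),\qquad J=\lceil\log_2(1/\delta)\rceil\ge4,\qquad\sigma_0=64R^2(J\delta^2)^{2/(n+1)}.$$
Since $n\ge3$, we have $\sigma_0\ge32\delta$. We may assume $\sigma_0\le1$, as otherwise the zero potential is responsive. For $\sigma\ge\sigma_0$,
$$\sigma^{(n+1)/2}\ge(8R)^{n+1}J\,\delta^2\sigma/\sigma_0. \tag{4}$$

For $k\le n$, divide $[-n-2,n+2]^k$ into $\lceil4R/\sqrt{\sigma_0}\rceil^k$ equal cubes, and let $Y_k$ be the set of their centers. Both potentials are averages over this grid. In both cases a surprise raises the terms that lie near a line segment.

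**Lemma 4.2.** Let $\sqrt{\sigma_0}/2\le r\le1$, and let $I\subset B_k(n+1)$ be a segment, possibly a point, whose length satisfies $|I|+r\ge1/4$. At least a fraction $\frac18(r/2)^{n-1}R^{-n}$ of $Y_k$ lies within distance $r$ of $I$.

The proof is a volume comparison, given in Appendix B.

### 4.1 Improved Rates for a Low-Dimensional Learner

Suppose $d_{\mathcal P}\le n$, and let $Y=Y_{d_{\mathcal P}}$. For $\kappa\in\{1,\frac12,\dots,2^{1-J}\}$, define the Moreau envelope
$$M_t^\kappa(\lambda,y)=\min_{p\in\mathcal P}\Big\{F_t(\lambda,p)+\frac\kappa2\|p-y\|^2\Big\},$$
and set
$$\Psi_t(\lambda)=\frac12\|\lambda\|^2+\frac1{J|Y|}\sum_\kappa\sum_{y\in Y}\kappa\Big(M_t^\kappa(\lambda,y)-\frac\kappa2\operatorname{dist}(y,\mathcal P)^2\Big). \tag{5}$$

**Lemma 4.3.** Equation (5) defines a $(\delta,\sigma_0)$-responsive potential.

*Proof.* Each bracket in (5) lies in $[-1,1]$, is continuous in $\lambda$, and is nondecreasing in $t$.

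**Convexity.** For fixed $\ell$, write $u(p,\ell)=Vp+u_0$, where $V$ has operator norm at most $1$. The function
$$(\lambda,p)\mapsto\tfrac12\|\lambda\|^2+\kappa\langle\lambda,Vp+u_0\rangle+\tfrac{\kappa^2}2\|p-y\|^2$$
is jointly convex, because its quadratic part is at least $\frac12(\|\lambda\|-\kappa\|p\|)^2\ge0$. Taking the maximum over $\ell_1,\dots,\ell_t$ preserves joint convexity. Minimizing over $p\in\mathcal P$ then shows that $\frac12\|\lambda\|^2+\kappa M_t^\kappa(\lambda,y)$ is convex in $\lambda$. Up to a constant, $\Psi_t$ is an average of these functions.

**Responsiveness.** Let $p$ witness a $\sigma$-surprise at $\lambda$ between $s$ and $t$, with $\sigma_0\le\sigma\le1$, and put $v=v_s(\lambda)$. Let $f=\langle\lambda,u(\cdot,\ell_{t'})\rangle$ attain the maximum defining $F_t(\lambda,p)$, and let $a$ be its gradient, so $\|a\|\le1$. Since $2^{1-J}\le2\delta\le\sigma$, one of our scales satisfies
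$$\max\{\|a\|,\sigma\}\le\kappa<2\max\{\|a\|,\sigma\}.$$

On $\mathcal P$, the function $F_t(\lambda,\cdot)$ dominates both $v$ and $f$, and hence every mixture of them. So for $\tau\in[\frac12,1]$ and $p'\in\mathcal P$,
$$F_t(\lambda,p')\ge v+\tau\sigma+\tau\langle a,p'-p\rangle .$$
Adding $\frac\kappa2\|p'-y\|^2$ and minimizing the right side over the whole space gives
$$M_t^\kappa(\lambda,y)\ge v+\tau\sigma+\tau\langle a,y-p\rangle-\frac{\tau^2\|a\|^2}{2\kappa}.$$
Using $p$ as a candidate at time $s$ gives $M_s^\kappa(\lambda,y)\le v+\sigma/8+\frac\kappa2\|y-p\|^2$. Subtracting,
$$M_t^\kappa(\lambda,y)-M_s^\kappa(\lambda,y)\ge\frac{3\sigma}8-\frac\kappa2\Big\|y-p-\frac{\tau a}\kappa\Big\|^2 .$$

The increase is therefore at least $\sigma/4$ for every $y$ within distance $r=\frac12\sqrt{\sigma/\kappa}$ of the segment $I=\{p+\tau a/\kappa:\tau\in[\frac12,1]\}$. This segment lies in $B_{d_{\mathcal P}}(n+1)$. If $\|a\|\ge\sigma$ then $|I|>1/4$, and otherwise $r>1/4$. Lemma 4.2 applies, and no term of (5) decreases, so
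$$\Psi_t(\lambda)-\Psi_s(\lambda)\ge\frac\kappa J\cdot\frac\sigma4\cdot\frac1{8R^n}\Big(\frac14\sqrt{\frac\sigma\kappa}\Big)^{n-1}=\frac{\sigma^{(n+1)/2}\,\kappa^{-(n-3)/2}}{8J(4R)^n}.$$
Since $\kappa\le1$ and $n\ge3$, inequality (4) finishes the proof. ∎

### 4.2 Improved Rates for a Low-Dimensional Adversary

Suppose $d_{\mathcal L}\le n$, and let $Y=Y_{d_{\mathcal L}}$. Here the potential need not depend on $\lambda$:
$$\Psi_t=-\frac1{2R^2|Y|}\sum_{y\in Y}\operatorname{dist}(y,Q_t)^2. \tag{6}$$

**Lemma 4.4.** Equation (6) defines a $(\delta,\sigma_0)$-responsive potential.

*Proof.* All the distances are at most $2R$, so $\Psi_t\in[-2,0]$. Monotonicity is clear.

Let $p$ witness a $\sigma$-surprise at $\lambda$ between $s$ and $t$, with $\sigma_0\le\sigma\le1$, and let $z\in Q_t$ attain $F_t(\lambda,p)$. The affine function $\langle\lambda,u(p,\cdot)\rangle$ is $1$-Lipschitz. Its normalized gradient $\theta$ thus satisfies $\langle\theta,z-\ell\rangle\ge7\sigma/8$ for all $\ell\in Q_s$. For such $\ell$ and $\tau\in[\frac12,1]$,
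$$\tfrac12\|y-\ell\|^2\ge\tau\langle\theta,y-\ell\rangle-\tfrac{\tau^2}2\ge\tau\langle\theta,y-z\rangle+\tfrac{7\sigma}{16}-\tfrac{\tau^2}2 .$$
Since $\operatorname{dist}(y,Q_t)\le\|y-z\|$, we obtain
$$\tfrac12\operatorname{dist}(y,Q_s)^2-\tfrac12\operatorname{dist}(y,Q_t)^2\ge\tfrac{7\sigma}{16}-\tfrac12\|y-z-\tau\theta\|^2 .$$
The left side is therefore at least $\sigma/4$ within distance $\sqrt\sigma/2$ of the segment $\{z+\tau\theta:\tau\in[\frac12,1]\}$. By Lemma 4.2,
$$\Psi_t-\Psi_s\ge\frac{\sigma^{(n+1)/2}}{8R^2(4R)^n}.$$
Now use (4) and $J2^n\ge R$. ∎

## 5 Discussion on Optimality

Let $\nu^*_{\mathcal P}(n)$ be the supremum of the $\nu$ for which rate $C\,T^{-\nu}$ is attainable on all instances with $d_{\mathcal P}\le n$, with $C$ depending only on $n$ and $\nu$. Define $\nu^*_{\mathcal L}(n)$ in the same way. In this notation, the fast rate of Marinov et al. says that $\nu^*_{\mathcal P}(n)\ge1/3$.

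### 5.1 Dimension at Most Three

The standard regret example shows that neither exponent exceeds $1/2$. Take $\mathcal P=\mathcal L=[-1,1]$, $u(p,\ell)=(p\ell,\ell)/\sqrt2$ and $p^*(\ell)=-\operatorname{sign}(\ell)$. Every target lies in $\{(x,y):x+|y|\le0\}$. Against independent random signs, $\bar u_T=(x,y)$ has $\mathbb E[x+|y|]=\Omega(T^{-1/2})$. Together with Theorem 4.1, this gives $\nu^*_{\mathcal P}(n)=\nu^*_{\mathcal L}(n)=1/2$ for $n\le3$.

### 5.2 Large Dimension

**Theorem 5.1.** There is an absolute constant $C$ such that, for every $n\ge C$, some $c_n>0$ has the following property. For every $T$ there is an instance with $d_{\mathcal P}\le n$, and a random oblivious adversary, against which every learner satisfies
$$\mathbb E\operatorname{dist}(\bar u_T,S(Q_T))\ge c_n\,T^{-\frac13-\frac4{9n}-\frac{C\log n}{n^2}}.$$
The learner may be randomized. The same statement holds with $d_{\mathcal L}\le n$ in place of $d_{\mathcal P}\le n$.

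**Corollary 5.2.** Both $\nu^*_{\mathcal P}(n)$ and $\nu^*_{\mathcal L}(n)$ equal $\frac13+\frac4{9n}+O\big(\frac{\log n}{n^2}\big)$.

The proof is in Appendix C. The exponent arises as follows. The adversary passes through $L$ stages, and the signs it reveals determine a direction in which the whole target is nonpositive. The stages are indexed by a grid in $\mathbb R^k$. Lifting this grid to a paraboloid allows a surprise of order $L^{-2/k}$ at the end of each stage. Avoiding that surprise costs the learner nearly $L^{-1/2}$ per round. The total costs $L^{1-2/k}$ and $TL^{-1/2}$ balance at the rate $T^{-k/(3k-4)}$. Theorem 4.1 has this exponent with $k=n+1$, and the construction achieves $k=n-O(\log n)$.

## A Deferred Proofs from Section 3

**Proof of Lemma 3.1.** For $t\in\mathcal T_e$, some $p^\circ$ has $F_{t-1}(\lambda_e,p^\circ)\le c_e+\delta$. Since $F_{t-1}$ is convex in $p$ and takes values in $[-1,1]$,
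$$K_t\supseteq(1-\delta/2)p^\circ+(\delta/2)\mathcal P. \tag{7}$$

*Centroid rule.* Let $\Pi$ be the affine map sending $p$ to the affine function $\langle\lambda_e,u(p,\cdot)\rangle$ on $\mathcal L$. The set $\Pi\mathcal P$ has dimension $k\le\min\{d_{\mathcal P},d_{\mathcal L}+1\}\le n+1$. Play a point $p_t\in K_t$ for which $\Pi p_t$ is the centroid of $\Pi K_t$.

A mistake before the last round of the epoch intersects $\Pi K_t$ with a half-space that excludes its centroid. If $k=0$, this is impossible. Otherwise, by Lemma 2.1, it multiplies the $k$-dimensional volume by at most $2/3$. By (7), this volume is always at least $(\delta/2)^k\operatorname{vol}(\Pi\mathcal P)$. So there are at most $3k\ln(2/\delta)$ such mistakes.

*Ellipsoid rule.* Start each epoch with the ellipsoid $B_{d_{\mathcal P}}(d_{\mathcal P})$. While its center is outside $K_t$, cut through the center with a separating hyperplane and apply Lemma 2.2. Then play the center. The ellipsoid always contains $K_t$, which by (7) contains a ball of radius $\delta/2$. So an epoch has at most $2d_{\mathcal P}(d_{\mathcal P}+1)\ln(2d_{\mathcal P}/\delta)$ cuts. Every mistake before the last round forces a cut. ∎

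## B Deferred Proofs from Section 4

**Proof of Lemma 4.2.** The $r/2$-neighborhood of $I$ lies in $[-n-2,n+2]^k$. It contains an ellipsoid with one semi-axis $(|I|+r)/2\ge1/8$ and $k-1$ semi-axes $r/2$. The unit ball has volume at least $(2/\sqrt k)^k$. The neighborhood therefore occupies a fraction of the cube that is at least
$$\tfrac18(r/2)^{k-1}R^{-k}\ge\tfrac18(r/2)^{n-1}R^{-n}.$$
Each grid cell has circumradius at most $\sqrt{\sigma_0}/4\le r/2$. So every cell that meets the neighborhood has its center within $r$ of $I$. ∎

**Proof of Theorem 4.1.** If $n>\ln T$, then $T^{\nu_n-1/3}=O(1)$, and Corollary 3.3 suffices. Otherwise take
$$\delta=\big(C_0\,n^4\ln^{3/2}T\,/\,T\big)^{\nu_n}$$
for a large absolute constant $C_0$. We may assume $\delta\le1/16$. Since $\delta\ge T^{-1/2}$, we have $J=O(\ln T)$ and $N=O(n\ln T)$. Using $3-\frac4{n+1}=1/\nu_n$ and $R^2=O(n^3)$,
$$\frac{16N\sigma_0}{\delta^3}=1024\,NR^2J^{2/(n+1)}\,\delta^{-1/\nu_n}\le T$$
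once $C_0$ is large enough. Theorem 3.2 applies, with Lemma 4.3 or 4.4, or with the zero potential if $\sigma_0>1$. It bounds the distance by $16\delta$. Finally, $n^{4\nu_n}=O(n^{4/3})=O(n^{1/3}\ln T)$, so $\delta=O(n^{1/3}T^{-\nu_n}\ln^2T)$.

In both regimes, the required $\delta$ scales as a power of $N$ with exponent at most $1/2$. The ellipsoid rule therefore costs a factor of at most $\tilde O(d_{\mathcal P})$. ∎

**Computation.** Suppose $u$ is given explicitly and $\mathcal P$ is given, in normalized position, by a separation oracle. The grid is small: when $\sigma_0\le1$,
$$\lceil4R/\sqrt{\sigma_0}\rceil\le8R/\sqrt{\sigma_0}\le\delta^{-2/(n+1)},$$
so $|Y|\le\delta^{-2}\le T$. By the joint convexity shown in Lemma 4.3, Step 1 with potential (5) is a single convex program in $\lambda$ and $J|Y|$ copies of $p$. With potential (6), it is a projection onto the unit ball. Values and maximin actions come from bilinear games between $\mathcal P$ and a simplex with at most $T$ vertices.

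With the ellipsoid rule, each round thus needs at most one call to $p^*$, a constant number of convex programs of polynomial size, and polynomially many other operations. We treat the convex programs as solved exactly and do not analyze bit complexity.

## C Deferred Proofs from Section 5

Fix integers $m\ge1$ and $k\ge27$. In Sections C.1–C.4, hidden constants may depend on $k$ but not on $T$. Let $\beta=16$ and $b=2^{27}=8\beta^6$. Let $h\ge1$ be the least integer for which $L=b^h$ satisfies $L^{3/2-2/k}\ge T$, and put
$$h_0=\lceil h2^{-m}\rceil,\qquad A=\lceil4L^{1/2-2/k}\rceil,\qquad U=\sqrt L\,\beta^{h_0}.$$
Then $T/A\le L/4$. Also $L\le bT^{2k/(3k-4)}$ and $U\le16L^{(1+2^{-m})/2}$, so
$$U=O\big(T^{(1+2^{-m})k/(3k-4)}\big). \tag{8}$$

The *stages* are $0,\dots,L-1$. For each *level* $r\in\{0,\dots,h-1\}$, let $j_r$ be the base-$b$ digit of $j$ with weight $b^r$. The level of a stage $i\ge1$ is the position of its lowest nonzero digit. For $i\ne j$, let $r(i,j)$ be the highest level at which their digits differ, and let $r(i,i)=-1$. Let $\xi_1,\dots,\xi_{L-1}$ be independent uniform signs.

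### C.1 Staged Games

A *staged game* consists of action sets, a response function, and the following data:

- a scalar loss $f_\xi=f_0+\sum_{i\ge1}\xi_if_i$, where each $f_i$ is bi-affine on $\mathcal P\times\mathcal L$;
- actions $w_j\in\mathcal L$, for $j\le L-1$, determined by $\xi_{\le j}$;
- actions $z_j\in\mathcal L$, for $j<L-1$, determined by $\xi_{\le j+1}$.

The action sets, the response function and the $f_i$ do not depend on $\xi$. We require three properties.

**(H1)** For every $\xi$ and every $\ell$ in the convex hull of the corresponding $w_j$ and $z_j$, we have $f_\xi(p^*(\ell),\ell)\le0$.

**(H2)** For every $p$, we have $f_\xi(p,w_{L-1})\ge0$, and for $j<L-1$,
$$\mathbb E\big[(A-1)f_\xi(p,w_j)+f_\xi(p,z_j)\mid\xi_{\le j}\big]\ge(A-1)/2 .$$

**(H3)** Uniformly on $\mathcal P\times\mathcal L$, we have $|f_0|=O(U)$ and $\sum_{i\text{ of level }r}|f_i|=O(\beta^{3r+h_0})$ for each $r$.

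**Lemma C.1.** For any staged game, there are a payoff $u$ and a random oblivious adversary against which every learner has $\mathbb E\operatorname{dist}(\bar u_T,S(Q_T))=\Omega(1/U)$.

*Proof.* Give a stage $i$ of level $r$ the weight $\omega_i=(2\beta^3)^r$, and set
$$\lambda_\xi=\Big(1,\ \big(\omega_i\xi_i/\sqrt L\big)_{i\ge1}\Big),\qquad u=\frac1{C_1U}\Big(f_0,\ \big(\sqrt L\,f_i/\omega_i\big)_{i\ge1}\Big).$$
At most $L/b^r$ stages have level $r$, so $\|\lambda_\xi\|^2\le1+\sum_r(4\beta^6/b)^r\le3$. By (H3),
$$|f_0|+\sqrt L\sum_{i\ge1}|f_i|/\omega_i=O\Big(U+U\sum_r2^{-r}\Big)=O(U).$$
So $\|u\|\le1$ for a suitable $C_1=O(1)$. Moreover, $\langle\lambda_\xi,u\rangle=f_\xi/(C_1U)$.

The adversary starts in stage $0$. In each round of a stage $j<L-1$, with probability $1/A$ it plays $z_j$ and moves to stage $j+1$, and otherwise it plays $w_j$. Its coins are independent of $\xi$. In stage $L-1$ it always plays $w_{L-1}$.

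Consider a round that begins in stage $j$. Condition on the past coins, on $\xi_{\le j}$ and on the learner's randomness. This fixes $p_t$ and leaves the later signs uniform. By (H2), the expectation of $f_\xi(p_t,\ell_t)$ is at least $(A-1)/(2A)\ge1/4$ if $j<L-1$, and is nonnegative otherwise.

By Markov's inequality, the last stage is reached within $T$ rounds with probability at most $(T/A)/(L-1)\le1/2$. Hence $\mathbb E\langle\lambda_\xi,\bar u_T\rangle\ge1/(8C_1U)$. By (H1), $\langle\lambda_\xi,\cdot\rangle\le0$ on $S(Q_T)$, so $\sqrt3\operatorname{dist}(\bar u_T,S(Q_T))\ge\langle\lambda_\xi,\bar u_T\rangle$. ∎

### C.2 Encoding Stages and Signs

**Stages.** Define $q_j\in\mathbb Z^k$ by dealing the binary digits of $j$ cyclically to the coordinates: digit $s$ becomes digit $\lfloor s/k\rfloor$ of coordinate $s\bmod k$. The points are distinct and have coordinates in $[0,2L^{1/k}]$. If $r=r(i,j)$, then only binary digits $s<27(r+1)\le k(r+1)$ can differ, so $\|q_i-q_j\|_\infty\le2^{r+1}$. Thus, for $i\neq j$,
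$$1\le\|q_i-q_j\|^2\le4k\min\{\beta^{2r(i,j)},\,L^{2/k}\}. \tag{9}$$

**Signs.** For $c\in[b-1]$, let $j[r,c]$ be the stage that agrees with $j$ above level $r$, has digit $c$ at level $r$, and has zeros below. It has level $r$, and $j[r,c]\le j$ exactly when $c\le j_r$. Define $x_r(j),\hat x_r(j)\in\mathbb R^{b-1}$ by
$$x_{r,c}(j)=\xi_{j[r,c]}\mathbf 1\{c\le j_r\},\qquad\hat x_{r,c}(j)=\xi_{j[r,c]}\mathbf 1\{c=j_r+1\}.$$

Split the levels into $m+1$ groups using the intervals
$$[0,h_0),\ [h_0,2h_0),\ [2h_0,4h_0),\ \dots,\ [2^{m-1}h_0,2^mh_0).$$
Split each group into ten *classes* by residue modulo $10$. Give each class its own copy of $\mathbb R^{b-1}$ inside $\mathbb R^D$, where $D=10(m+1)(b-1)$. Let $\iota_r$ be the inclusion of the copy belonging to the class of $r$, and put
$$X_j=\sum_r\beta^r\iota_rx_r(j),\qquad G_j=\sum_r\beta^r\iota_r\hat x_r(j).$$
Then $X_j$ is determined by $\xi_{\le j}$, and $\mathbb E[G_j\mid\xi_{\le j}]=0$.

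Let $\mathcal X\subset\mathbb R^D$ be the box in which the coordinates of a group with right endpoint $\tau$ range over $[-\beta^\tau,\beta^\tau]$. It contains every $X_j$. A level $r$ in that group has $\tau\le2r+h_0$, so
$$\|\beta^r\iota_r^\top X\|_\infty\le\beta^{3r+h_0}\qquad\text{for all }X\in\mathcal X. \tag{10}$$

### C.3 A Low-Dimensional Learner

**Lemma C.2** (Monotonicity). For every $\xi$ and all $j<i$, we have $\langle G_j-G_i,X_i-X_j\rangle\ge\beta^{2r(i,j)}/3$.

*Proof.* Let $r^*=r(i,j)$. The vectors $x_r$ and $\hat x_r$ of the two stages agree for $r>r^*$. So the inner product is the sum of
$$\beta^{r+r'}\langle\hat x_r(j)-\hat x_r(i),\ x_{r'}(i)-x_{r'}(j)\rangle$$
over pairs $r,r'\le r^*$ in a common class. Each of these inner products has absolute value at most $4$.

The vector $x_{r^*}(i)-x_{r^*}(j)$ has entries $\xi_{j[r^*,c]}$ for $j_{r^*}<c\le i_{r^*}$, and zeros elsewhere. The inner product for $r=r'=r^*$ therefore equals $1$. The sum is at least $\beta^{2r^*}\big(1-4((16/15)^2-1)\big)\ge\beta^{2r^*}/3$. ∎

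**Lemma C.3.** There is a staged game with $d_{\mathcal P}\le D+k+2$.

*Proof.* Let
$$\mathcal P=\mathcal X\times\operatorname{conv}\{(q_j,\|q_j\|^2):0\le j<L\}\times[-1,1],$$
with points $p=(X,q,\rho,y)$. The affine function $\Delta_j(p)=\rho-2\langle q,q_j\rangle+\|q_j\|^2$ equals $\|q_i-q_j\|^2$ when $(q,\rho)=(q_i,\|q_i\|^2)$. By (9), it takes values in $[0,4kL^{2/k}]$.

Let $\mathcal L$ be a simplex. It has a vertex $w(j,X')$ for each stage $j$ and each possible value $X'$ of $X_j$. It also has a vertex $z(j,s)$ for each $j<L-1$ and $s=\pm1$. Define
$$f_\xi(p,w(j,X'))=\Delta_j(p)-24k\langle G_j,X-X'\rangle,$$
$$f_\xi(p,z(j,s))=(A-1)\big(\tfrac12(1-sy)-\Delta_j(p)\big),$$
and extend affinely in $\ell$. Set $w_j=w(j,X_j)$ and $z_j=z(j,\xi_{j+1})$.

Property (H2) holds because $G_j$ and $\xi_{j+1}$ have conditional mean zero, and $G_{L-1}=0$. For (H3), note that $|f_0|=O(AL^{2/k})=O(\sqrt L)$. The bound on the other coefficients follows from (10), since $G_j$ involves at most one sign of each level.

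It remains to define the response. Suppose the support of $\ell$ has at most one vertex of each type per stage. For all other $\ell$, respond arbitrarily. Let $y_j=s$ if $z(j,s)$ is in the support, and $y_j=1$ otherwise. If the support contains vertices $w(j,X'_j)$, let $\alpha_j$ be their weights normalized to sum to one, and set
$$p^*(\ell)=\sum_j\alpha_j\,(X'_j,\,q_j,\,\|q_j\|^2,\,y_j).$$
If it contains none, set $p^*(\ell)=(0,q_0,\|q_0\|^2,y_0)$.

We check (H1). Let $z_i$ be in the support. Against $z_i$, each point $(X,q_j,\|q_j\|^2,y_j)$ has loss zero if $j=i$, and nonpositive loss if $j\ne i$, by (9). So the $z$-vertices contribute at most zero.

For the $w$-vertices we have $X'_j=X_j$. Their contribution is a nonnegative multiple of
$$\begin{aligned}
&\sum_{i,j}\alpha_i\alpha_j\big(\|q_i-q_j\|^2-24k\langle G_j,X_i-X_j\rangle\big)\\
&\qquad=\sum_{j<i}\alpha_i\alpha_j\big(2\|q_i-q_j\|^2-24k\langle G_j-G_i,X_i-X_j\rangle\big).
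\end{aligned}$$
Every term on the right is nonpositive, by (9) and Lemma C.2. ∎

### C.4 A Low-Dimensional Adversary

When $\mathcal L$ has low dimension, the response cannot read off the support of a mixture. Instead, it decodes a stage from an arbitrary point of $\mathcal X$.

**Lemma C.4** (Decoding). For every $X'\in\mathcal X$ there are a stage $j=j(X')$, weights $W_{r,c}\ge0$ with $\sum_cW_{r,c}\le3$, and numbers $\pi_{r,c}\in[-2,2]$, all depending only on $X'$, such that
$$H_{X'}=\sum_r\beta^r\iota_r\big(W_{r,c}(\xi_{j[r,c]}-\pi_{r,c})\big)_{c\in[b-1]}$$
satisfies, for every stage $i$ and all values of $\xi_{\le i}$,
$$\mathbb E\big[\langle H_{X'},X_i-X'\rangle\mid\xi_{\le i}\big]\ge\frac{\|q_i-q_j\|^2}{128kb}.$$

*Proof.* A *pattern with digit $s$* is a vector in $\mathbb R^{b-1}$ whose first $s$ entries are $\pm1$ and whose other entries vanish. Thus $x_r(i)$ is a pattern with digit $i_r$.

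**Construction.** For $r=h-1,h-2,\dots,0$, compute
$$\psi_r=\beta^{-r}\iota_r^\top\Big(X'-\sum_{r'>r}\beta^{r'}\iota_{r'}\pi_{r'}\Big).$$
If $\psi_r$ is within $1/4$ of a pattern in the maximum norm, let $\pi_r$ be that pattern and $j_r$ its digit. Set $W_{r,c}=1/b+\mathbf 1\{c\in\{j_r,j_r+1\}\}$ and continue.

Otherwise stop, and call this level $r_0$. Let $\pi_{r_0}$ be $\psi_{r_0}$ clipped entrywise to $[-2,2]$, and set $W_{r_0,c}=1/b$. Set the remaining digits of $j$, and all lower $W_{r,c}$ and $\pi_{r,c}$, to zero. If the procedure never stops, put $r_0=-1$.

**One coordinate at a time.** Fix $i$ and $\xi_{\le i}$, and let $r^*=\max\{r_0,r(i,j)\}$. Put $\zeta_{r,c}=\mathbb E[\xi_{j[r,c]}\mid\xi_{\le i}]-\pi_{r,c}$, so $|\zeta_{r,c}|\le3$. For $r\ge r^*$ we have $j[r,c]=i[r,c]$, and hence $\zeta_{r,c}=x_{r,c}(i)-\pi_{r,c}$.

A coordinate of $\mathbb R^D$ is given by a class and an index $c$. Its *leading level* is the highest level $r\ge r_0$ in the class for which $r=r_0$, or $r<r^*$, or $\zeta_{r,c}\ne0$. A coordinate with no leading level contributes zero to the expected inner product.

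Suppose the leading level is $r$. Every higher level $r'$ of the class has $\zeta_{r',c}=0$ and $x_{r',c}(i)=\pi_{r',c}$. Consecutive levels of a class differ in scale by $\beta^{10}=2^{40}$. The coordinate therefore contributes $\beta^{2r}W_{r,c}P$, where
$$P=(x_{r,c}(i)-\psi_{r,c}+\epsilon)(\zeta_{r,c}+\epsilon').$$
The errors come from the lower levels of the class. They satisfy $|\epsilon|\le2^{-39}$ and $|\epsilon'|\le6b\cdot2^{-39}<0.01$, and $\epsilon'=0$ if $r=r_0$. There are three cases.

(a) *$r>r_0$ and $r\ge r^*$.* Then $\zeta_{r,c}$ is a nonzero integer and $|\psi_{r,c}-\pi_{r,c}|\le1/4$. So $P\ge1/2$.

(b) *$r=r_0=r^*$.* Then $x_{r,c}(i)-\psi_{r,c}$ has the sign of $\zeta_{r,c}$ and at least its magnitude. So $P\ge\zeta_{r,c}^2-3\cdot2^{-39}$.

(c) *$r<r^*$.* If $|\psi_{r,c}|\le2$, then $P\ge-(3.01)^2\ge-10$. Otherwise $r=r_0$ and both factors have the sign of $-\psi_{r,c}$, so $P\ge0$.

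**Summing.** Suppose first that $r^*>r_0$, so case (b) does not occur. Since $i_{r^*}\ne j_{r^*}$, we have $\zeta_{r^*,c}\ne0$ for some $c\in\{j_{r^*},j_{r^*}+1\}\cap[b-1]$. That coordinate is in case (a). Its leading level is either $r^*$, with weight at least $1$, or at least $r^*+10$, with weight at least $1/b$. Either way it contributes at least $\beta^{2r^*}/2$. The coordinates in case (c) together contribute at least $-30\sum_{r<r^*}\beta^{2r}\ge-\beta^{2r^*}/8$. The total is at least $\beta^{2r^*}/4$.

Suppose next that $r^*=r_0\ge0$, so case (c) does not occur. Since the procedure stopped and $x_{r_0}(i)$ is a pattern, some $c$ has $|\zeta_{r_0,c}|>1/4$. That coordinate is in case (a) or (b), and fewer than $b$ coordinates are in case (b). The total is at least
$$\frac{\beta^{2r^*}}b\Big(\frac1{16}-3b\cdot2^{-39}\Big)\ge\frac{\beta^{2r^*}}{32b}.$$

In both situations, the claim follows from (9) and $r^*\ge r(i,j)$. Finally, if $r^*=-1$, then $i=j$ and only case (a) occurs, so the total is nonnegative. ∎

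**Lemma C.5.** There is a staged game with $d_{\mathcal L}\le D+k+3$.

*Proof.* Write adversary actions as $\ell=(\mu,X,q,\rho,y)$. Set
$$w_i=(1,X_i,0,0,0),\qquad z_i=(0,0,q_i,\|q_i\|^2,\xi_{i+1}),$$
and let $\mathcal L$ be the convex hull of all their possible values. For a stage $j$ and a sign $s$, define the affine function
$$\theta_j^s(\ell)=\tfrac12(1-\mu-sy)-\rho+2\langle q,q_j\rangle-(1-\mu)\|q_j\|^2 .$$
It vanishes at every $w_i$, and $\theta_j^s(z_i)=\frac12(1-s\xi_{i+1})-\|q_i-q_j\|^2$.

The learner has a pure action $(X',s)$ for each $X'\in\mathcal X$ and each sign $s$, with loss
$$f_\xi((X',s),\ell)=128kb\,\langle H_{X'},X-\mu X'\rangle+(A-1)\,\theta^s_{j(X')}(\ell).$$
These losses form a bounded subset of the finite-dimensional space of bi-affine functions of $(\xi,\ell)$. Let $\mathcal P$ be its closed convex hull, with $f$ given by evaluation. It suffices to check (H2) and (H3) on pure actions.

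Let $j=j(X')$. Given $\xi_{\le i}$, the expected loss against $w_i$ is at least $\|q_i-q_j\|^2$, by Lemma C.4. The expected loss against $z_i$ is $(A-1)(\frac12-\|q_i-q_j\|^2)$. This proves (H2).

By (10) and $\sum_cW_{r,c}\le3$, the coefficients of the signs of level $r$ have total size $O(\beta^{3r+h_0})$. The constant term is $O(\beta^{3h+h_0}+AL^{2/k})$, which is $O(U)$ because $\beta^3\le\sqrt b$. This proves (H3).

Respond to $\ell$ with $X'=X/\mu\in\mathcal X$, or with $X'=0$ if $\mu=0$, and with the sign $s$ that minimizes $\theta^s_j(\ell)$ for $j=j(X')$. The first term of the loss then vanishes. By (9), $\theta_j^{\xi_{j+1}}$ is nonpositive at all the $w_i$ and $z_i$ corresponding to $\xi$. If $j=L-1$, either sign has this property. So the second term is nonpositive on their convex hull, which proves (H1). ∎

### C.5 Proof of the Lower Bound

**Proof of Theorem 5.1.** Take $m=\lceil2\log_2n\rceil$ and $k=n-D-3$. Then $k=n-O(\log n)$ with an absolute constant, so $k\ge\max\{27,n/2\}$ for large $n$. Lemmas C.3 and C.5 give staged games with $d_{\mathcal P}\le n$ and $d_{\mathcal L}\le n$, respectively. By Lemma C.1 and (8), each forces an expected distance of at least $c_nT^{-\nu}$, where
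$$\nu=(1+2^{-m})\frac k{3k-4}\le\Big(1+\frac1{n^2}\Big)\Big(\frac13+\frac4{9k-12}\Big)=\frac13+\frac4{9n}+O\Big(\frac{\log n}{n^2}\Big).\qquad∎$$
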